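# Persuasion by Likes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform publishes $n$ honest likes and dislikes and controls only the standard that an experience must meet to earn a like. Payoffs are the sum of product quality and a log-concave taste term that ranges at least as widely as quality. Demand is S-shaped in expected quality, and partial disclosure maximizes sales. We show that, as $n$ grows, the best standard delivers the sales of an unconstrained Bayesian persuader if and only if the lower tail of tastes is thinner than exponential. In that case, which includes bounded and normal tastes, products above a cutoff share a perfect record, and the loss to consumers does not vanish. With an exponential tail, the platform falls short even with any number of stars and standards that respond to earlier ratings. If only buyers rate and the standard can be revised, the condition concerns only the tail of post-purchase surprises.

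## 1 Introduction

Online ratings are overwhelmingly positive. In the eBay data of Nosko and Tadelis (2015), the median seller has a score of 100 percent. Such scores need not involve any dishonesty. Consider a booking site that asks guests for a thumb up or down. It can ask whether the stay was excellent, or whether it passed without serious problems. Honest guests will answer these questions differently. The example has three features: *ratings are truthful and public*, *there are many of them*, and *the platform decides what a like means*.

Benkert and Schmutzler (2024) model this decision as the choice of a rating standard. With a single rating, they find that a sales-maximizing platform is often more lenient than consumers would wish. One might expect this conflict to fade as ratings accumulate. Consumers who know the standard can correct for it, and with unbounded tastes any fixed standard eventually reveals quality. However, a platform that expects many ratings will take their number into account when it sets the standard. In this paper, we ask how much power this leaves to the platform.

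In our model, a consumer's payoff is the sum of objective quality and subjective taste. Tastes are log-concave and range at least as widely as quality. Each of $n$ senders gives a like if her payoff reaches the standard. A Bayesian receiver knows the standard, sees every rating, and decides whether to buy. Demand is S-shaped in expected quality, and we set aside the cases in which disclosing everything or nothing is optimal. Our benchmark is a persuader who observes quality and can commit to any signal. No way of deleting, inventing or aggregating ratings can outperform this benchmark when consumers understand it.

Our first main result is that the standard alone attains the benchmark as $n$ grows, provided that the lower tail of tastes is thinner than exponential. The platform chooses a standard so lenient that a product of some cutoff quality expects one dislike among all its ratings. In the limit, better products receive no dislikes and cannot be told apart, while worse products receive enough dislikes to be identified. This is exactly what the persuader would disclose. Every sequence of standards that attains the benchmark works in this way. Consumers therefore lose a share of the value of information that does not vanish and can be close to one.

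Our second main result is that the tail condition is necessary. If the lower tail is exponential, as with logistic tastes, sales stay bounded away from the benchmark. This remains true if the platform can use any number of stars, revise the scale after every rating, and stop collecting ratings at will. Every log-concave distribution falls under one of the two results.

We provide three further results. First, with a single standard, many ratings reveal quality if and only if the share of products with a unanimous record vanishes. Second, if only buyers rate and the standard can be revised, the tail of the tastes that consumers know before buying becomes irrelevant. Only the tail of what they learn afterwards matters. Third, suppose that tastes are symmetric and unbounded, and that products differ continuously, and independently of quality, in how controversial they are. Then one revision of the standard and a stopping rule suffice to approach the benchmark, even with an exponential tail.

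### 1.1 Related Literature

We build most directly on Benkert and Schmutzler (2024), from whom we take the mechanical senders, the standard as the design instrument, and the contrast between value and sales. They study four product variants, and their analysis of infinitely many ratings holds the standard fixed while ratings accumulate. We use a continuum of qualities and let the standard depend on the number of ratings. Neither model contains the other.

The benchmark is due to Kamenica and Gentzkow (2011). With an S-shaped objective, it is known to be optimal to reveal low states and pool high ones (Kolotilin, Mylovanov and Zapechelnyuk, 2022). We verify this with the price-function method of Dworczak and Martini (2019). Vellodi (2018) and Feng, Ho, Tang and Wei (2026) study such censorship by platforms that can withhold information. Our contribution is to determine when it can be achieved with nothing withheld.

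Work on constrained persuasion considers noisy channels (Le Treust and Tomala, 2019) and optional stopping (Henry and Ottaviani, 2019). For finitely many states, Ni, Shen and Tang (2023) give abstract criteria under which sequentially chosen experiments reach the persuasion value. Our first main result uses neither coding, stopping nor sequential choice, and our criterion is a property of tastes.

The statistical fact behind the construction is classical: with thin tails, the extreme observation in a large sample becomes predictable (Gnedenko, 1943). Related tail conditions govern the informativeness of winning bids (Milgrom, 1979) and of selected samples (Di Tillio, Ottaviani and Sørensen, 2021). In those papers, thin tails allow the state to be revealed. Here they allow a chosen range of states to be concealed.

Finally, Ifrach, Maglaras, Scarsini and Zseleva (2019) and Acemoglu, Makhdoumi, Malekian and Ozdaglar (2022) give conditions for complete learning under a given rating rule. Garg and Johari (2019) and Shan, Sun and Wang (2026) design binary questions to rank products accurately. Rating inflation has been attributed to raters' reluctance to harm sellers (Filippas, Horton and Golden, 2022) and to sellers' pricing (Johnen and Ng, 2024). Our explanation relies on neither.

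Section 2 sets up the model and Section 3 describes how receivers respond to ratings. Sections 4 and 5 deal with value and sales. Section 6 contains further results, and Section 7 concludes. The appendix contains all proofs.

## 2 Model

**Products and Payoffs.** A product has quality $x\in[0,1]$, drawn from a continuous and strictly positive density $q$ with mean $\mu$. Neither the platform nor the receiver observes $x$. A consumer of type $i$ obtains the payoff $x+i$. Types are drawn from a distribution $F$, independently of each other and of $x$.

**Assumption 1.** *$F$ has a log-concave density $f$. The endpoints $\underline i\ge-\infty$ and $\bar i\le\infty$ of its support satisfy $\bar i-\underline i\ge1$.*

Log-concavity implies that the reversed hazard rate $\rho:=f/F$ is nonincreasing on $(\underline i,\bar i)$. The following distinction is therefore exhaustive.

**Definition 1.** *$F$ has a **thin** lower tail if $\rho(t)\to\infty$ as $t\downarrow\underline i$. It has an **exponential** lower tail if $\alpha:=\sup\rho<\infty$.*

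Normal distributions have thin lower tails. So does every log-concave distribution that is bounded below, because $\rho$ is the derivative of $\log F$. Logistic and Laplace distributions have exponential lower tails.

**Ratings and Updating.** Knowing $n$, the platform publicly chooses a rating standard $R\in\mathbb R$. Each of $n$ senders gives a like if $x+i\ge R$ and a dislike otherwise. The probability of a dislike is
$$d(x):=F(R-x).$$
Let $K$ be the number of dislikes. The record is *perfect* if $K=0$ and *unanimous* if $K\in\{0,n\}$. The receiver sees the record and forms the posterior mean $m$ of quality.

**Demand.** The receiver gains $x-r$ from buying. His reservation quality $r$ is private, independent of quality and ratings, and has distribution function $D$. In the leading case, he knows his own type $i\sim F$ and has an outside option worth $p$, so that $r=p-i$ and $D(m)=1-F(p-m)$.

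**Assumption 2.** *On $[0,1]$, $D$ has a Lipschitz derivative. For some $\hat m\in(0,1)$, $D'$ is strictly increasing on $[0,\hat m]$ and strictly decreasing on $[\hat m,1]$. Moreover, $D(\mu)-D(0)<\mu D'(\mu)$.*

The last inequality holds whenever $\mu\le\hat m$. If it fails, $D$ lies below its tangent at $\mu$, so that giving no information maximizes sales. The platform can then approach its optimum trivially by letting $R\to-\infty$. In the leading case, both assumptions hold for centered normal or logistic tastes and any $p\in[\mu,1)$.

## 3 Receiver Behavior

The receiver buys if and only if $m\ge r$, so the probability of a sale is $D(m)$. Because $d$ is nonincreasing, a like is good news. The next result shows that the gap between a like and a dislike cannot be made small by any choice of standard.

**Lemma 1.** *Let $F$ have a log-concave density $f$ and put $\kappa:=1-e^{-\sup f}$. Take any belief $\nu$ on $[0,1]$ and any standard at which both ratings have positive probability. The posterior means $m^+$ after one like and $m^-$ after one dislike satisfy*
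$$m^+-m^-\ \ge\ \tfrac{\kappa}{2}\operatorname{Var}_\nu(x).$$

Thus, as long as quality is uncertain, the platform can make a rating uninformative only by making its outcome almost certain.

## 4 Value of Rating Systems

Up to a constant, the receiver's expected gain at posterior mean $m$ is $W(m):=\int_0^mD(t)\,dt$. The value of the rating system and the value of full information are
$$V_n(R):=\mathbb E[W(m)]-W(\mu),\qquad \bar V:=\mathbb E[W(x)]-W(\mu).$$

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. For any sequence of standards $R_n$, the following are equivalent:*

*(i) $V_n(R_n)\to\bar V$;*

*(ii) $m\to x$ in probability;*

*(iii) the probability of a unanimous record tends to zero.*

Any constant standard in $[\underline i+1,\bar i]$ satisfies (iii). A value-maximizing platform can therefore deliver the value of full information in the limit.

The proposition also suggests how an outsider can assess such a rating system without knowing $F$. A high share of likes is compatible with complete learning. A share of perfect records that stays bounded away from zero as ratings accumulate is not.

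## 5 Sales Maximization

Expected sales are $S_n(R):=\mathbb E[D(m)]$. We compare them with the **persuasion value** $S^*$, the supremum of $\mathbb E[D(m)]$ over all signals about $x$.

### 5.1 Characterization of the Benchmark

**Lemma 2.** *Suppose Assumption 2 holds. There is a cutoff $c\in(0,\hat m)$ such that $m^*:=\mathbb E[x\mid x\ge c]$ exceeds $\hat m$ and*
$$D(m^*)-D(c)=D'(m^*)(m^*-c).\tag{1}$$
*Define $\chi(x):=x$ for $x<c$ and $\chi(x):=m^*$ for $x\ge c$. Then:*

*(i) $S^*=\mathbb E[D(\chi(x))]$.*

*(ii) Along any sequence of signals, sales converge to $S^*$ if and only if $m\to\chi(x)$ in probability.*

Part (i) is the known optimality of *upper censorship*: the persuader reveals quality below $c$ and pools all qualities above. Part (ii) says that there is no other way to come close.

### 5.2 Design

#### 5.2.1 Thin tails

Let $t_n:=F^{-1}(1/n)$. Under the standard $c+t_n$, a product of quality $c$ expects exactly one dislike. The speed of convergence will be governed by
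$$\gamma_n:=n\inf_{t\in[t_n,\,t_n+c]}\frac{f(t)^2}{F(t)}.$$

**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $F$ has a thin lower tail.*

*(i) We have $\gamma_n\to\infty$, and there is a constant $C$ such that, for all large $n$,*
$$S^*-\frac{C}{\gamma_n}\ \le\ S_n(c+t_n)\ \le\ S^*.$$
*The shortfall is $O(1/n)$ if $\underline i$ is finite and $f(\underline i+)>0$. It is $O(1/\log n)$ if $F$ is normal.*

*(ii) Let $R_n$ be any standards with $S_n(R_n)\to S^*$. Then $R_n-t_n\to c$. The probability of a perfect record tends to one for every $x>c$ and to zero for every $x<c$.*

Intuitively, a record is perfect when even the least satisfied sender gives a like. With a thin tail, the lowest of $n$ types is close to $t_n$. A perfect record therefore certifies almost exactly that $x\ge c$, and it says nothing more. Below the cutoff, the number of dislikes grows without bound and measures quality with increasing precision. A large number of ratings thus helps the platform twice: it sharpens the boundary of the pool, and it reveals the products outside the pool.

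**Corollary 1.** *Under the conditions of Proposition 2(ii):*

*(i) $V_n(R_n)\to\mathbb E[W(\chi(x))]-W(\mu)<\bar V$. Across environments with normal tastes, the ratio of this limit to $\bar V$ can be arbitrarily close to zero.*

*(ii) If $\underline i=-\infty$, the expected share of likes tends to one for every product, including the worst.*

Hence the conflict between value and sales survives any number of ratings. With thin tails, a ban on suppressing or inventing ratings costs the platform nothing in the limit, and it leaves consumers with the information that an unconstrained persuader would give them.

#### 5.2.2 Exponential tails

For the converse, we give the platform more instruments.

**Definition 2.** *A **scale** is a finite set of standards. A sender who faces it reports how many of these standards her payoff reaches. A **rating policy** specifies a finite number of senders and assigns each of them a scale that may depend on all earlier ratings. The receiver knows the policy and sees the entire ordered record. The policy is **binary** if no scale contains more than one standard.*

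A five-star system is a scale with four standards. The empty scale conveys nothing, so a policy can also stop collecting ratings.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold and $F$ has an exponential lower tail. There is $\delta>0$, depending only on $q$, $F$ and $D$, such that every rating policy yields sales of at most $S^*-\delta$.*

Propositions 2 and 3 together give our main conclusion. Under Assumptions 1 and 2,
$$\lim_{n\to\infty}\ \sup_R S_n(R)=S^*\quad\Longleftrightarrow\quad F\text{ has a thin lower tail.}$$
Moreover, whenever rating policies can approach the persuasion value at all, a single binary standard can do so.

To see the idea behind Proposition 3, recall that products above $c$ must end up with nearly the same posterior mean. By Lemma 1, any unexpected rating moves beliefs among these products by a definite amount. Since beliefs form a martingale, later ratings cannot undo the resulting dispersion. Products above $c$ must therefore generate one particular record with probability close to one. With an exponential tail, however, a worse product is at most $e^\alpha$ times as likely to depart from this record at each step. It then generates the same record and is not revealed.

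#### 5.2.3 A tractable example

**Example 1.** *Quality is uniform, $f(i)=6(\tfrac14-i^2)$ on $[-\tfrac12,\tfrac12]$, and the receiver has a type drawn from $F$ and an outside option worth $\tfrac12$.*

Here $D(m)=3m^2-2m^3$, and (1) gives $c=1/4$ and $m^*=5/8$. Full information and no information both yield sales of $1/2$, whereas $S^*=539/1024$. Since $f^2/F$ is bounded away from zero on $(-\tfrac12,0]$, the shortfall in Proposition 2 is $O(1/n)$.

Sales-maximizing standards converge to $-1/4$. In the limit, three quarters of all products have a perfect record and 98.6 percent of all ratings are likes. Relative to full information, the platform raises sales by about 5 percent, while consumers lose about 41 percent of $\bar V$.

## 6 Further Results

### 6.1 Self-Selected Senders

So far, senders were a random sample of the population. We now let only buyers rate, and we split taste into a known and an unknown part, as in Acemoglu et al. (2022).

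Infinitely many consumers arrive in sequence. Each sees all earlier ratings and knows her type $i$, drawn from a distribution $H$ with a log-concave density that is positive on $\mathbb R$. If she buys, she obtains $x+i+\varepsilon$ and rates this payoff. The *surprise* $\varepsilon$ is either identically zero or has mean zero and a log-concave density. All draws are independent.

A consumer buys if $m+i\ge p$, so that $D(m)=1-H(p-m)$. Policies are as in Definition 2, but without a last sender. Posterior means converge almost surely to a limit $m_\infty$, and *long-run sales* are $\mathbb E[D(m_\infty)]$.

**Proposition 4.** *In the model with self-selected senders, suppose $D$ satisfies Assumption 2.*

*(i) If $\varepsilon\equiv0$, the standard $R=p+c-m$, where $m$ is the current posterior mean, yields long-run sales of exactly $S^*$.*

*(ii) If $\varepsilon$ has a thin lower tail, binary policies yield long-run sales arbitrarily close to $S^*$.*

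*(iii) If $\varepsilon$ has an exponential lower tail, long-run sales are bounded away from $S^*$, uniformly over all policies.*

The tail of $H$ plays no role. Consumers who expect to be very dissatisfied do not buy, so selection removes the lower tail of known tastes from the pool of senders. Only bad experiences that consumers cannot foresee constrain the platform. In case (i), the standard becomes more lenient as a perfect record grows longer.

### 6.2 Controversial Products

We return to randomly drawn senders and let products differ in how much consumers disagree about them. A product now also has a position $y\in\mathbb R$, and type $i$ obtains $x+iy$. This is the two-attribute payoff of Benkert and Schmutzler (2024), with $x$ the average of the attributes and $y$ their difference.

**Assumption 3.** *$F$ has a log-concave density that is symmetric about zero and positive on $\mathbb R$. The position $y$ is integrable, is independent of $x$, and has a density that is symmetric about zero.*

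The receiver has an independent outside option $r\sim D$. By symmetry, senders' payoffs reveal nothing about the sign of $y$, so its posterior mean is zero. Sales are thus again $\mathbb E[D(m)]$, and no signal based on senders' payoffs yields more than $S^*$.

**Proposition 5.** *In the model with controversial products, suppose Assumptions 2 and 3 hold. Binary policies that revise the standard once and may stop early yield sales arbitrarily close to $S^*$, whether the lower tail of $F$ is thin or exponential.*

The platform begins with a very strict standard. Many ratings at this standard reveal how controversial the product is, but almost nothing about its quality. Given what they reveal, a better product must be slightly less controversial. The platform then switches to a far more lenient standard. At this standard, slight differences in controversy have a large proportional effect on the probability of a dislike, and a perfect record again becomes a sharp test of quality. The construction may require a very large number of ratings.

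## 7 Conclusion

We have studied whether many honest ratings discipline a platform that chooses the rating standard. With additive log-concave tastes and S-shaped demand, the answer depends on the lower tail of consumers' experiences. If it is thin, the standard is asymptotically as powerful as any disclosure policy, and it produces a large group of products with perfect records. If it is exponential, no system of stars attains that power. The results suggest that oversight of rating systems should consider the question put to consumers as well as the authenticity of their answers.

Several questions remain open. We have not determined the platform's best attainable sales with an exponential tail, or with demand that is not S-shaped. The positive results in Section 6 use standards that respond to earlier ratings, and it would be useful to know how much a constant standard can achieve in those settings.

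## A Formal Details and Proofs

We use the following standard facts (Prékopa, 1973; Bagnoli and Bergstrom, 2005). A log-concave density is bounded and quasi-concave, and it is positive and continuous on the interior of its support. There, $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. Truncation to an interval and convolution preserve log-concavity. We write $\bar q:=\max q$ and $\mathbb E[Z;B]:=\mathbb E[Z\mathbf 1_B]$.

### A.1 Receiver Behavior

#### Proof of Lemma 1

**Step 1.** *For $0\le x<x'\le1$ and any standard,*
$$d(x)-d(x')\ \ge\ \kappa\,(x'-x)\,d(x)\,(1-d(x')).\tag{A.1}$$

Take $s,t$ in the interior of the support. If $s\ge t$, then $f(t)/F(t)\ge f(s)/F(s)\ge f(s)$. If $s\le t$, then $f(t)/(1-F(t))\ge f(s)/(1-F(s))\ge f(s)$. Hence the derivative $f/[F(1-F)]$ of $\log[F/(1-F)]$ is at least $\sup f$, which gives
$$d(x')(1-d(x))\le e^{-(x'-x)\sup f}\,d(x)(1-d(x')).$$
This inequality also holds trivially if $d(x')=0$ or $d(x)=1$. Subtract both sides from $d(x)(1-d(x'))$ and use $1-e^{-au}\ge(1-e^{-a})u$ for $u\in[0,1]$.

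**Step 2.** *The bound holds.*

Let $\pi$ be the probability of a dislike under $\nu$, and let $v^+,v^-$ be the posterior variances. With all integrals taken under $\nu\otimes\nu$,
$$\pi(1-\pi)(m^+-m^-)=\iint_{x<x'}(x'-x)(d(x)-d(x'))\ \ge\ \frac\kappa2\iint(x'-x)^2d(x)(1-d(x')).$$
The first two expressions both equal $-\operatorname{Cov}_\nu(x,d(x))$. The inequality uses (A.1) and the fact that $d(x)(1-d(x'))\ge d(x')(1-d(x))$ for $x<x'$. The last integral equals
$$\pi(1-\pi)\big[v^++v^-+(m^+-m^-)^2\big].$$
By the law of total variance, the bracket is at least $\operatorname{Var}_\nu(x)$. ∎

### A.2 Value of Rating Systems

#### Proof of Proposition 1

**Step 1.** *(i) and (ii) are equivalent.*

Since $\mathbb E[x\mid m]=m$, we have $\bar V-V_n=\mathbb E[W(x)-W(m)-D(m)(x-m)]$. By Assumption 2, $D$ is strictly increasing on $[0,1]$. The integrand is therefore continuous on $[0,1]^2$, zero on the diagonal and positive elsewhere.

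**Step 2.** *(ii) implies (iii).*

On $\{K=0\}$, $m$ is constant. Thus $\Pr(K=0)\le\Pr(|x-m|>\eta)+2\eta\bar q$ for each $\eta>0$. The same bound applies to $\{K=n\}$.

**Step 3.** *(iii) implies (ii).*

Fix $x_0\in(0,1)$ and write $d_n$ for the dislike probability under $R_n$. Since $\Pr(K=0)\ge\Pr(x\ge x_0)(1-d_n(x_0))^n$, the last factor tends to zero. As $(1-d)^n\ge4^{-nd}$ for $d\le1/2$, we get $nd_n(x_0)\to\infty$. Similarly, $n(1-d_n(x_0))\to\infty$. Hence $nv_n\to\infty$ for $v_n:=d_n(x_0)(1-d_n(x_0))$.

For small $\eta>0$, (A.1) gives $|d_n(x_0\pm\eta)-d_n(x_0)|\ge\kappa\eta v_n$. By Chebyshev's inequality,
$$\Pr\big(d_n(x_0+\eta)<K/n<d_n(x_0-\eta)\ \big|\ x=x_0\big)\ge1-\frac1{\kappa^2\eta^2nv_n}\to1.$$
Thus $\sup\{u\in[0,1]:d_n(u)\ge K/n\}$, with $\sup\emptyset:=0$, is a consistent estimator of $x$. Its mean squared error tends to zero, and that of $m$ is no larger. ∎

### A.3 Sales Maximization

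#### Proof of Lemma 2

**Step 1.** *The cutoff exists.*

Let $e(u):=\mathbb E[x\mid x\ge u]$. The continuous function $D(e(u))-D(u)-D'(e(u))(e(u)-u)$ is negative at $u=0$ by Assumption 2. It is positive at $u=\hat m$ by strict concavity. It therefore has a zero $c\in(0,\hat m)$. Strict convexity on $[0,\hat m]$ rules out $e(c)\le\hat m$.

**Step 2.** *Part (i) holds.*

Let $\ell$ be the tangent to $D$ at $m^*$. By (1), $D-\ell$ vanishes at $c$ and at $m^*$. Its derivative is strictly increasing on $[0,\hat m]$, positive on $[\hat m,m^*)$ and negative on $(m^*,1]$. By Rolle's theorem, the derivative changes sign at a point in $(c,\hat m)$. Hence
$$D>\ell\text{ on }[0,c),\qquad D<\ell\text{ on }(c,1]\setminus\{m^*\},\qquad D'(c)<D'(m^*).$$
The function $\bar D:=\max\{D,\ell\}$ is therefore convex. It is strictly convex on $[0,c]$, has a kink at $c$, and is affine on $[c,1]$. For every signal,
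$$\mathbb E[D(m)]\le\mathbb E[\bar D(m)]\le\mathbb E[\bar D(x)]=\mathbb E[D(\chi(x))].\tag{A.2}$$
The signal $\chi(x)$ attains this bound.

**Step 3.** *Part (ii) holds.*

The "if" direction follows from continuity of $D$. Conversely, suppose sales converge to $S^*$, and take any weak limit point of the joint laws of $(x,m)$. The identities $\mathbb E[(x-m)g(m)]=0$ for continuous $g$ pass to the limit, so $\mathbb E[x\mid m]=m$ under the limit law. Under this law, both inequalities in (A.2) are equalities.

The first equality implies $m\in[0,c]\cup\{m^*\}$ almost surely. The second is an equality in Jensen's inequality. Given the shape of $\bar D$, it implies that $x=m$ when $m\le c$ and that $x\ge c$ when $m=m^*$. Hence $m=\chi(x)$ almost surely. The function $|m-\chi(x)|$ is bounded and is continuous outside the null set $\{x=c\}$, so its expectation tends to zero along the sequence. ∎

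#### Proof of Proposition 2(i)

Throughout, $R=c+t_n$, $n$ is large, and $C$ denotes constants that do not depend on $n$.

**Step 1.** *$\gamma_n\to\infty$, at the stated rates.*

Since $t_n\downarrow\underline i$ and $c<1\le\bar i-\underline i$, there is a fixed $\bar t\in(\underline i,\bar i)$ with $t_n+c\le\bar t$. For $t\in[t_n,\bar t]$, we have $\rho(t)\ge\rho(\bar t)$ and
$$f(t)\ge\min\{f(t_n),f(\bar t)\}\ge f(t_n)f(\bar t)/\sup f.$$
Thus $\gamma_n$ is at least a positive constant times $nf(t_n)=\rho(t_n)$, which diverges. If $f(\underline i+)>0$, this bound is of order $n$. In general, we also have $nf^2/F=nF\rho^2\ge\rho(t_n+c)^2$ on $[t_n,t_n+c]$. For normal $F$, this is of order $\log n$.

**Step 2.** *Let $B$ be the event that exactly one of $K=0$ and $x\ge c$ occurs, and let $m^0:=\mathbb E[x\mid K=0]$. Then*
$$\mathbb E[|x-c|;B]\le C/\gamma_n,\qquad(m^0-m^*)^2\le C/\gamma_n.$$

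Put $w(x):=\sqrt{nd(x)}$. Then $w(c)=1$, and the definition of $\gamma_n$ gives
$$w'(x)\le-\tfrac12\sqrt{\gamma_n}\quad\text{on }[0,c].\tag{A.3}$$
For $x<c$, it follows that $w(x)^2\ge\sqrt{\gamma_n}\,(c-x)$, and $\Pr(K=0\mid x)\le e^{-w(x)^2}$. For $x>c$, log-concavity of $F$ gives
$$\Pr(K\ge1\mid x)\le nd(x)\le e^{-\rho(t_n)(x-c)},$$
where $\rho(t_n)^2=nf(t_n)^2/F(t_n)\ge\gamma_n$. In both cases, $\Pr(B\mid x)\le e^{-\sqrt{\gamma_n}|x-c|}$. Integrating yields $\Pr(B)\le2\bar q/\sqrt{\gamma_n}$ and $\mathbb E[|x-c|;B]\le2\bar q/\gamma_n$.

Finally, $\mathbb E[x-m^*;x\ge c]=0$ implies $\Pr(K=0)\,|m^0-m^*|\le\Pr(B)$, and $\Pr(K=0)\to\Pr(x\ge c)>0$.

**Step 3.** *$\mathbb E[(x-m)^2;K\ge1]\le C/\gamma_n$.*

For $K\ge1$, define $\hat x\in[0,c]$ by $w(\hat x)=\min\{\sqrt K,w(0)\}$. If $x\le c$, (A.3) gives $(\hat x-x)^2\le4(\sqrt K-w(x))^2/\gamma_n$, and
$$\mathbb E\big[(\sqrt K-w(x))^2\mid x\big]\le\operatorname{Var}(K\mid x)/w(x)^2\le1.$$
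If $x>c$, (A.3) gives $(\hat x-x)^2\le2(x-c)^2+8K/\gamma_n$, and $\mathbb E[K\mid x]\le1$. Hence
$$\mathbb E[(x-\hat x)^2;K\ge1]\le8/\gamma_n+2\,\mathbb E[|x-c|;B]\le C/\gamma_n.$$
Conditional on each value of $K$, the posterior mean has weakly smaller squared error than $\hat x$.

**Step 4.** *$S^*-S_n(R)\le C/\gamma_n$.*

Let $L$ be a Lipschitz constant of $D'$. On $\{K=0\}$, use $D(m^0)\ge\ell(m^0)-\frac L2(m^0-m^*)^2$. On $\{K\ge1\}$, use $D(m)\ge D(x)-D'(m)(x-m)-\frac L2(x-m)^2$. Since $\mathbb E[x\mid K]=m$, Steps 2 and 3 give
$$S_n(R)\ge\mathbb E[\ell(x);K=0]+\mathbb E[D(x);K\ge1]-C/\gamma_n.$$
The two expectations fall short of $S^*=\mathbb E[\bar D(x)]$ by $\mathbb E[|D(x)-\ell(x)|;B]$. Because $|D(x)-\ell(x)|\le L|x-c|$, Step 2 completes the proof. ∎

#### An auxiliary result

For use in Proposition 4, the next lemma allows each sender's type distribution to depend on earlier ratings. We require that these distributions have log-concave densities and that Lemma 1 applies to them with a common $\kappa>0$.

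**Lemma A.1.** *Suppose Assumption 2 holds and sales converge to $S^*$ along a sequence of rating policies. Then each policy has a complete record $h^*$ such that, along the sequence,*
$$\Pr(h^*\mid x\ge c)\to1\quad\text{and}\quad\Pr(h^*\mid x<c)\to0.$$

**Proof.** A subscript $c$ denotes conditioning on $x\ge c$. Let $h_j$ be the record of the first $j$ ratings, let $n$ be the number of senders, and put $M_j:=\mathbb E_c[x\mid h_j]$. By Lemma 2(ii), $m\to\chi(x)$ in probability.

**Step 1.** *$\operatorname{Var}_c(M_n)\to0$.*

Let $\beta:=\Pr(x\ge c\mid h_n)$, so that $|m-M_n|\le1-\beta$ whenever $\beta>0$. Since $\beta$ is the least-squares predictor of $\mathbf 1\{x\ge c\}$,
$$\mathbb E[1-\beta;x\ge c]=\mathbb E\big[(\mathbf 1\{x\ge c\}-\beta)^2\big]\le\Pr\Big(\mathbf 1\{x\ge c\}\ne\mathbf 1\big\{m>\tfrac{c+m^*}2\big\}\Big)\to0.$$
Under $\Pr_c$, therefore, both $m$ and $M_n$ converge in probability to $m^*$.

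**Step 2.** *Let $v:=\operatorname{Var}_c(x)>0$. Each policy has a record $h^*$ with*
$$\operatorname{Var}_c(M_n)\ \ge\ \frac{\kappa^2v^2}{64}\,\min\Big\{\frac v2,\ 1-{\Pr}_c(h^*)\Big\}.\tag{A.4}$$

Construct $h^*$ recursively. After $h^*_{j-1}$, append the lowest median of the next rating under $\Pr_c(\,\cdot\mid h^*_{j-1})$. Let $a_j$ and $b_j$ be the conditional probabilities of a lower and of a higher rating. Then $a_j<1/2$ and $b_j\le1/2$. With $s_j:=\Pr_c(h^*_j)$, we have $s_0=1$ and $s_{j-1}-s_j=s_{j-1}(a_j+b_j)$.

Consider any $j$ with $s_{j-1}\ge1-v/2$. Bounding $v$ by the mean squared deviation of $x$ from $\mathbb E_c[x\mid h^*_{j-1}]$ gives
$$v\le\operatorname{Var}_c(x\mid h^*_{j-1})+1-s_{j-1}.$$
This conditional variance is thus at least $v/2$.

Whether rating $j$ lies below the median is a binary rating with a single standard. So is whether it lies above. By Lemma 1, these binary ratings generate posterior means whose variances are at least $a_j(1-a_j)(\kappa v/4)^2$ and $b_j(1-b_j)(\kappa v/4)^2$. The actual rating refines both, so
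$$\mathbb E_c\big[(M_j-M_{j-1})^2\mid h^*_{j-1}\big]\ge\frac{\kappa^2v^2}{64}(a_j+b_j).$$
Martingale increments are orthogonal. Hence $\operatorname{Var}_c(M_n)$ is at least $\kappa^2v^2/64$ times the sum of $s_{j-1}-s_j$ over all $j$ with $s_{j-1}\ge1-v/2$. This sum either equals $1-s_n$ or exceeds $v/2$, which proves (A.4).

**Step 3.** *The two limits hold.*

Steps 1 and 2 give $\Pr_c(h^*)\to1$. The posterior mean after $h^*$ must then converge to $m^*>c$. Since $m\to x$ in probability on $\{x<c\}$, it follows that $\Pr(h^*\mid x<c)\to0$. ∎

#### Proof of Proposition 2(ii)

Apply Lemma A.1. A record containing both likes and dislikes has a distinct permutation that is equally likely, so its probability given $x\ge c$ is at most $1/2$. The record of only dislikes is at least as likely given $x<c$ as given $x\ge c$. For large $n$, $h^*$ is therefore the perfect record.

Thus $(1-F(R_n-x))^n$ converges in mean to $\mathbf 1\{x\ge c\}$. Being monotone in $x$, it converges at every $x\ne c$. Since $1/4\le(1-1/n)^n\le1/e$ for $n\ge2$, for each small $\eta>0$ we eventually have
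$$F(R_n-c-\eta)<1/n<F(R_n-c+\eta).$$
Hence $R_n-t_n\to c$. ∎

#### Proof of Corollary 1

The limit in (i) follows from Lemma 2(ii), and the strict inequality from strict convexity of $W$.

For the ratio, take the leading case with centered normal tastes of standard deviation $s$ and $p\in[\mu,1)$. Then $\hat m=p$, and (1) gives $D(m^*)-\frac12\le D'(m^*)$. As $s\to0$, this forces $m^*\downarrow p$, because otherwise the left side would tend to $1/2$ and the right side to zero along a subsequence. Also, $W(m)\to\max\{m-p,0\}$ uniformly. The limit value is at most $W(m^*)\to0$, whereas $\bar V\to\mathbb E[\max\{x-p,0\}]>0$.

For (ii), $t_n\to-\infty$ implies $R_n\to-\infty$ by Proposition 2(ii). ∎

#### Proof of Proposition 3

An exponential lower tail implies $\underline i=-\infty$ and
$$F(t+u)\le e^{\alpha u}F(t)\quad\text{for all }t\in\mathbb R,\ u\ge0.\tag{A.5}$$
Suppose sales converge to $S^*$ along some sequence of policies, and take $h^*$ from Lemma A.1. Let $[R_j^-,R_j^+)$ be the payoff interval that generates the $j$th entry of $h^*$, with infinite endpoints allowed. The probability that sender $j$ departs from $h^*$, given that no earlier sender did, is
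$$\lambda_j(x):=F(R_j^--x)+1-F(R_j^+-x).$$
Hence $\Pr(h^*\mid x)=\prod_j(1-\lambda_j(x))$.

For each policy, choose $x_1\ge c$ with $\Pr(h^*\mid x_1)\ge\Pr(h^*\mid x\ge c)$. Let $x<c$. By (A.5), $F(R_j^--x)\le e^\alpha F(R_j^--x_1)$. By monotonicity, $1-F(R_j^+-x)\le1-F(R_j^+-x_1)$. Therefore $\lambda_j(x)\le e^\alpha\lambda_j(x_1)$, and
$$1-\Pr(h^*\mid x)\le\sum_j\lambda_j(x)\le e^\alpha\sum_j\lambda_j(x_1)\le-e^\alpha\log\Pr(h^*\mid x_1)\to0.$$
This gives $\Pr(h^*\mid x<c)\to1$, contradicting Lemma A.1. ∎

The same proof applies to the history-dependent distributions allowed in Lemma A.1, provided that they satisfy (A.5) with a common $\alpha$.

### A.4 Further Results

#### Proof of Proposition 4

Purchase decisions reveal nothing about $x$ beyond the ratings. Since $D(0)>0$, there are infinitely many buyers, and we index time by them. Let $G$ be the distribution function of $\varepsilon$. At posterior mean $m$, a buyer's $i+\varepsilon$ has distribution function
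$$F_m(t)=\frac1{D(m)}\int_{p-m}^\infty G(t-i)\,dH(i).\tag{A.6}$$
It is jointly continuous in $(m,t)$ and has a log-concave density $f_m$.

We use the following observation. Suppose that, from some time on, the standard is a continuous function $R(m)$ of the current posterior mean. By the strong law for bounded martingale differences, the share of dislikes converges almost surely to $F_{m_\infty}(R(m_\infty)-x)$. Both this limit and $m_\infty$ are determined by the record.

**Part (i).** The dislike probability $F_m(p+c-m-x)$ is zero for $x\ge c$. It is positive and strictly decreasing in $x$ for $x<c$. Almost surely, the infinite record therefore reveals $x$ if $x<c$ and is perfect otherwise. Hence $m_\infty=\chi(x)$.

**Part (ii).** Fix $N\ge2$ and use the standard $c+F_m^{-1}(1/N)$ until either a dislike or $N$ likes have occurred. After $N$ likes, stop, and call this event $T$. After a dislike, use the standard $p+2$ forever.

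We have $0<F_m(p+2-x)<1$ for all $m,x\in[0,1]$, because $\Pr(\varepsilon\le0)>0$ and $H$ has full support. This probability is thus strictly decreasing in $x$, so $m_\infty=x$ outside $T$. On $T$, we have $m_\infty=\mathbb E[x\mid T]$. It remains to show that $\Pr(T\mid x)\to\mathbf 1\{x\ge c\}$ for $x\ne c$ as $N\to\infty$.

Fix $\eta>0$ and define
$$\theta(u):=\sup\{F_m(t-\eta)/F_m(t):\ m\in[0,1],\ 0<F_m(t)\le u\}.$$
We claim that $\theta(u)\to0$ as $u\to0$. Take $s$ in the interior of the support of $G$, and let $\rho_G$ be the reversed hazard rate of $G$. By continuity, $u_0:=\min_mF_m(p-m+s)$ is positive. If $F_m(t)<u_0$, then $t-i<s$ for every $i\ge p-m$. Log-concavity then gives $G(t-i-\eta)\le e^{-\eta\rho_G(s)}G(t-i)$. By (A.6), $\theta(u)\le e^{-\eta\rho_G(s)}$ for $u<u_0$. Since the tail is thin, $\rho_G(s)$ can be made arbitrarily large, which proves the claim.

For $x=c+\eta$, each test rating is a dislike with probability at most $\theta(1/N)/N$. Hence $\Pr(T\mid x)\to1$. For $x=c-\eta$ and any $u>0$, each dislike probability $d$ in the test satisfies either $d>u$ or $1/N\le\theta(u)d$. Hence
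$$\Pr(T\mid x)\le\exp\big(-\min\{Nu,1/\theta(u)\}\big).$$
Let $N\to\infty$ and then $u\to0$.

**Part (iii).** The distribution $G$ satisfies (A.5). By (A.6), every $F_m$ satisfies it with the same $\alpha$. Moreover, $\sup f_m\ge F_m(p+2)-F_m(p+1)$, which is positive and continuous in $m\in[0,1]$. Lemma 1 thus applies with a common $\kappa$. The proof of Proposition 3 yields $\delta>0$ such that sales after $n$ ratings are at most $S^*-\delta$, for every $n$ and every policy. Let $n\to\infty$. ∎

#### Proof of Proposition 5

Put $\sigma:=|y|$. By symmetry, the dislike probability is $F((R-x)/\sigma)$. Fix $A>1$ and integers $N\ge3$ and $n$, and consider the following policy.

1. Collect $n$ ratings at the standard $A$. Their record $h$ depends on the product only through $z:=(A-x)/\sigma>0$. Inverting $F$ at the share of dislikes, with truncation, gives a consistent estimator $\hat z\in(0,\infty)$ of $z$.
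2. Switch to the standard $R:=c+(A-c)t_N/\hat z$ and collect $N$ ratings. If all are likes, stop, and call this event $T$. Otherwise, collect $n$ more ratings at the standard $R$.

We take limits in the order $n\to\infty$, $N\to\infty$, $A\to\infty$. Let $B$ be the event that exactly one of $T$ and $x\ge c$ occurs.

**Step 1.** *$\Pr(B)\to0$.*

Note that $t_N<0$. As $n\to\infty$, $(R-x)/\sigma$ converges in probability to
$$\tau:=\frac{A-c}{A-x}\,t_N+\frac{c-x}{A-x}\,z=t_N+(c-x)\,\frac{z+|t_N|}{A-x}.$$
Hence $\Pr(T\mid x,\sigma)\to(1-F(\tau))^N$.

Now fix $x\ne c$ and $\sigma$, and let $N\to\infty$. Both $t_N$ and $\tau$ tend to $-\infty$, and $\tau-t_N$ diverges with the sign of $c-x$. On the negative half-line, $\log F$ has slope at least $\rho(0)>0$. Thus $NF(\tau)=F(\tau)/F(t_N)$ tends to infinity if $x<c$ and to zero if $x>c$. The claim follows by dominated convergence.

**Step 2.** *Outside $T$, quality is revealed.*

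For fixed $A$ and $N$, the last $n$ ratings yield a consistent estimator $\hat\tau$ of $\tau$. Since $R<c<A$, we have $z>\tau$. The estimator $A-\hat z(A-R)/(\hat z-\hat\tau)$, truncated to $[0,1]$, is then consistent for $x$. Hence $\mathbb E[(m-x)^2;\text{not }T]\to0$ as $n\to\infty$.

**Step 3.** *$\mathbb E[|m-m^*|;T]\to0$.*

Let $g(x):=(x-m^*)\mathbf 1\{x\ge c\}$, so that $\mathbb E[g]=0$ and $|g|\le1$. On $T$, the entire record is determined by $h$. Moreover, $h$ is independent of $x$ given $z$. Therefore
$$\mathbb E[|m-m^*|;T]=\mathbb E\big|\mathbb E[(x-m^*)\mathbf 1_T\mid h]\big|\le\Pr(B)+\mathbb E\big|\mathbb E[g(x)\mid z]\big|.$$
Let $\psi$ be the density of $-\log\sigma$. Given $x$, the variable $\log(z/A)$ has density $\psi(u-\log(1-x/A))$. Using $\mathbb E[g]=0$,
$$\mathbb E\big|\mathbb E[g(x)\mid z]\big|\le\sup_{x\in[0,1]}\int\big|\psi(u-\log(1-x/A))-\psi(u)\big|\,du.$$
The right side tends to zero as $A\to\infty$, because translation is continuous in $L^1$.

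By Steps 1–3, $\mathbb E|m-\chi(x)|$ can be made arbitrarily small. Lemma 2 gives the result. ∎
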